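# AN EXACT UPPER-CLASS TEST FOR THE EMPIRICAL PROCESS OBSERVED ON ARBITRARY SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uniform empirical process is observed through an arbitrary deterministic family of increments, each with its own sample size, location, length and threshold. We determine, up to absolute constant factors, the probability that some threshold is crossed. The answer is an explicit series of binomial tails, with an elementary extra term for thresholds that one observation can reach. The same series decides whether crossings occur infinitely often. No monotonicity, spacing or bandwidth condition is needed. A companion bound holds on any sample space for likelihood ratio tests whose alternatives have bounded log-densities, are separated from the null, and satisfy a local bracketing condition. Applications include second-order laws on equidistant grids of polynomial size, a criterion for fast points, and a series test for Lipschitz kernel density estimators with regular bandwidths and thresholds in the Gaussian range.

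*2020 Mathematics Subject Classification.* Primary 60F15; Secondary 60F10, 62G07, 62G30.

*Key words and phrases.* Empirical processes, partial observation, upper classes, Hellinger distance.

## 1. INTRODUCTION AND STATEMENT OF MAIN RESULTS

Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$. Write $F_n$ for the empirical distribution function of the first $n$ of them, and $\alpha_n(t)=n^{1/2}(F_n(t)-t)$. Given $0<h_n\le 1/2$, consider the standardized increments

$$Z_n(t)=\frac{\alpha_n(t+h_n)-\alpha_n(t)}{\{h_n(1-h_n)\}^{1/2}},\qquad 0\le t\le 1-h_n. \tag{1.1}$$

Under the usual bandwidth conditions, Stute [20] showed that $\sup_t|Z_n(t)|\sim(2\log(1/h_n))^{1/2}$ almost surely, and Deheuvels and Mason [5] gave the functional form of this law. Dindar [7] asked what happens when $t$ is confined to a set $T_n$ of $N_n$ points, and proposed the norming $(2\log N_n)^{1/2}$ for sparse sets. His models were the theorems of Weber [23] and of Lifshits and Weber [15], in which partial sums or a Wiener process are observed on an arbitrary set whose geometry determines the norming.

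We consider the exact form of this question. For any choice of increments and thresholds, how likely is a crossing, and are there infinitely many?

Series tests are classical for particular families. Examples are the Kolmogorov statistic (Chung [3]), extreme order statistics (Kiefer [13], Robbins and Siegmund [17]), minimal spacings (Devroye [6]) and the Brownian modulus (Chung, Erdős and Sirao [4]). Chan and Lai [2] treat asymptotically Gaussian fields on regular domains. For irregular observation sets, the closest result known to us is that of Khoshnevisan, Levin and Méndez-Hernández [11, Corollary 1.3].

**Theorem A.** *Let $Y$ be the standard stationary Ornstein–Uhlenbeck process, and let $K_E(\varepsilon)$ be the largest number of $\varepsilon$-separated points of $E$. Uniformly over nonempty closed $E\subseteq[0,1]$ and $y>1$,*

$$\mathbb P\Big(\sup_{t\in E}Y_t\ge y\Big)\asymp K_E(y^{-2})\,\mathbb P(Y_0\ge y).$$

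Here $\asymp$ means that the ratio lies between two positive constants. The paper [11] also gives integral tests for Gaussian dynamical walks on a fixed set. In our problem the set moves with $n$, all scales and levels may be present together, and the tails range from Gaussian to Poissonian.

Identify $[0,1)$ with the circle, and let $\nu_n(I)=\#\{i\le n:U_i\in I\}$. A *test* is a quadruple $a=(n,t,h,m)$ with $n\ge1$, $t\in[0,1)$, $0<h\le1/2$ and $m\in\{0,\dots,n\}$, of one of two types.

- An *upper test* has $m>nh$ and $m\ge2$. Its arc is $I=(t,t+h)$ and its event is $A_a=\{\nu_n(I)\ge m\}$.
- A *lower test* has $m<nh$. Its arc is $I=[t,t+h]$ and its event is $A_a=\{\nu_n(I)\le m\}$.

These events are open sets, so any union of them equals a countable subunion. Set

$$p_a=\mathbb P(A_a),\qquad r=r_a=1+\big(\sqrt m-\sqrt{nh}\,\big)^2.$$

For $x>0$, let $x^*$ be the largest number $2^j\le x$ with $j\in\mathbb Z$. Two tests lie in the same *cell* if they have the same type and the same values of

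$$r^*,\quad n^*,\quad h^*,\quad \lfloor r^*n/n^*\rfloor,\quad \lfloor r^*h/h^*\rfloor,\quad \lfloor r^*t/h^*\rfloor. \tag{1.2}$$

Thus a cell fixes the sample size and the arc to relative precision $1/r$. For a family $\mathcal A$ of tests, define

$$\Lambda(\mathcal A)=\sum_{\text{cells }\mathcal C}\ \sup_{a\in\mathcal A\cap\mathcal C}p_a,\qquad \sup\emptyset=0. \tag{1.3}$$

Our main result is the following.

**Theorem 1.1.** (i) *There is an absolute constant $C$ such that, for every deterministic family $\mathcal A$ of tests,*

$$C^{-1}\min\{1,\Lambda(\mathcal A)\}\le\mathbb P\Big(\bigcup_{a\in\mathcal A}A_a\Big)\le C\min\{1,\Lambda(\mathcal A)\}. \tag{1.4}$$

(ii) *Let $\mathcal A_k$ consist of the tests of $\mathcal A$ with $n\ge2^k$. The probability that $A_a$ occurs for tests $a\in\mathcal A$ of arbitrarily large sample size is $0$ if $\Lambda(\mathcal A_k)<\infty$ for some $k$, and is $1$ otherwise.*

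*Remark 1.1.* An interval longer than $1/2$ is the complement of a short arc. Hence a one-sided inequality for an increment of $\alpha_n$, if its probability lies in $(0,1/2)$, is either a test or an event $\{\nu_n(I)\ge1\}$.

Events of the last kind are elementary. Let $W_i$ be the union of their open arcs over sample sizes $n\ge i$. The union of the events is then $\bigcup_i\{U_i\in W_i\}$, whose probability is $\asymp\min\{1,\sum_i|W_i|\}$. Both parts of Theorem 1.1 extend to them once $\sum_i|W_i|$ is added to (1.3). For (ii), note that convergence of this series forces $k|W_k|\to0$.

The theorem therefore covers the upper classes of weighted suprema, scan statistics and oscillation moduli, including the partially observed modulus of [7].

For regular bandwidths and thresholds the series simplifies, while the observation sets remain arbitrary. Assume that, for $n\ge n_1$,

- (H1) $h_n$ is nonincreasing and $nh_n$ is nondecreasing;
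- (H2) $1\le y_n\uparrow\infty$, $y_n^2/n$ is nonincreasing, and $y_n^2\le nh_n/8$.

Put $n_{k+1}=n_k+\lceil n_k/y_{n_k}^2\rceil$. Given sets $T_n$, let $M_k(\delta)$ be the number of intervals $[j\delta,(j+1)\delta)$, $j\in\mathbb Z$, that meet $\bigcup_{n_k\le n<n_{k+1}}T_n$.

**Theorem 1.2.** *Assume (H1) and (H2), and fix a sign. Let $T_n\subseteq[0,1-h_n]$ be arbitrary deterministic sets, at most countable and possibly empty. Put $\pi_n=\mathbb P(\pm Z_n(0)\ge y_n)$. Then*

$$\mathbb P\big(\pm Z_n(t)\ge y_n\text{ for some }t\in T_n,\text{ for infinitely many }n\big)$$

*is $0$ or $1$ according as*

$$\sum_k M_k\big(h_{n_k}/y_{n_k}^2\big)\,\pi_{n_k} \tag{1.5}$$

*converges or diverges. If $y_n^6=O(nh_n)$, then $\pi_n$ may be replaced by $y_n^{-1}e^{-y_n^2/2}$.*

*Remark 1.2.* What matters is the union of the sets $T_n$ over a block of sample sizes, which $N_n$ does not determine. Corollary 3.1 shows that the norming of [7, Theorem 1.1(i)] can fail even for equidistant points, so that statement needs a further hypothesis on $T_n$.

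The cells come from a general principle. Let $X_1,X_2,\dots$ be independent with law $P$ on a measurable space $\mathcal X$. A *likelihood ratio test* is a pair $a=(n,f)$, where $f$ is a probability density with respect to $P$. Set

$$L_a=\prod_{i\le n}f(X_i),\qquad \ell_a=n\int f\log f\,dP,\qquad A_a=\{L_a\ge e^{\ell_a}\},\qquad p_a=\mathbb P(A_a).$$

If $f$ is proportional to $e^{\theta g}$ with $\theta>0$, then $A_a=\{\sum_{i\le n}g(X_i)\ge n\int gf\,dP\}$.

Let $f_a(i,x)=f(x)$ for $i\le n$, and $f_a(i,x)=1$ for $i>n$. Give $\mathbb N\times\mathcal X$ the product of counting measure and $P$. In the corresponding $L^2$ space, set

$$w_a=\sqrt{f_a}-1,\qquad \lambda_a=\|w_a\|,\qquad d(a,b)=\|w_a-w_b\|.$$

Thus $d$ is a Hellinger distance between alternatives. A *bracket of size $\varepsilon$* is a set $\{w:w^-\le w\le w^+\}$ with $\|w^+-w^-\|\le\varepsilon$. Let $\Lambda_H(\mathcal A)$ be the supremum of $\sum_{a\in\mathcal B}p_a$ over finite $\mathcal B\subseteq\mathcal A$ whose members are at mutual distances $d>1$.

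**Theorem 1.3.** *Let $D\ge2$. Let $\mathcal A$ be a countable family of likelihood ratio tests with $|\log f_a|\le D$ and $\lambda_a\ge2$. Suppose that, for all $a\in\mathcal A$ and $0<\varepsilon\le1\le u$, the set*

$$\{w_b:\ b\in\mathcal A,\ d(a,b)\le u,\ \langle|w_a|,|w_b|\rangle\ge1\} \tag{1.6}$$

*is covered by at most $(Du/\varepsilon)^D$ brackets of size $\varepsilon$. Then, with constants depending only on $D$,*

$$\mathbb P\Big(\bigcup_{a\in\mathcal A}A_a\Big)\asymp\min\{1,\Lambda_H(\mathcal A)\}.$$

*Remark 1.3.* Local Hellinger bracketing conditions are familiar in likelihood theory; see Wong and Shen [24]. Bonferroni sums over scale-dependent grids serve as upper bounds in the calibration of scan statistics; see Walther and Perry [22]. Theorems 1.1 and 1.3 identify the resolution at which such a sum is also a lower bound, for every choice of thresholds. Our changes of measure are in the tradition of Bahadur and Ranga Rao [1] and of Siegmund and Yakir [19]. For background on $\alpha_n$, see Shorack and Wellner [18].

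## 2. PROOFS

Theorem 1.3 is proved in Section 2.2. Its lemmas are then used for Theorems 1.1 and 1.2 in Sections 2.3 and 2.4.

### 2.1. Facts and notations

In Sections 2.1 and 2.2, the positive constants $c$, $C$ and those implicit in $\asymp$ depend only on $D$. In Section 2.3 they are absolute.

A set of functions is *$D$-small*, for a given $L^2$ norm, if its diameter is at most $D$ and it is covered by at most $(D/\varepsilon)^D$ brackets of size $\varepsilon$ for each $0<\varepsilon\le1$.

The quantities compared in Theorems 1.1(i) and 1.3 are the suprema of their values on finite subfamilies. We may therefore assume that $\mathcal A$ is finite when proving these statements.

**Fact 1.** *Let $Y$ be a finite sum of independent vectors in $\mathbb R^k$, $k\le2$, each of norm at most $D$. If $Y$ has covariance matrix $\Gamma$, then*

$$\sup_y\mathbb P(Y\in y+[0,1]^k)\le C\det(\mathrm{Id}+\Gamma)^{-1/2}.$$

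*Proof.* Let $\xi$ be a summand and $\xi'$ an independent copy. For $|s|\le1/(2D)$,

$$|\mathbb Ee^{is\cdot\xi}|^2=\mathbb E\cos(s\cdot(\xi-\xi'))\le\exp(-c\operatorname{Var}(s\cdot\xi)).$$

Hence $|\mathbb Ee^{is\cdot Y}|\le C\exp(-c\,s\cdot(\mathrm{Id}+\Gamma)s)$ on this ball. By Esseen's inequality [8], the supremum is at most $C$ times the integral of $|\mathbb Ee^{is\cdot Y}|$ over the ball. $\square$

**Fact 2.** *Let $Y_1,\dots,Y_N$ be independent, with possibly different laws. Let $\Phi$ be a finite class of functions $\varphi(i,x)$ that are bounded by $D$. Suppose that $\Phi$ contains $0$ and is $D$-small for the norm $(\sum_i\mathbb E\varphi(i,Y_i)^2)^{1/2}$. Then*

$$\zeta=\max_{\varphi\in\Phi}\sum_i\{\varphi(i,Y_i)-\mathbb E\varphi(i,Y_i)\}$$

*satisfies $\mathbb P(\zeta\ge x)\le Ce^{-4x}$ for all $x\ge0$.*

*Proof.* The bracketing maximal inequality (Massart [16, Theorem 6.8]), applied to the variables $(i,Y_i)$, gives $\mathbb E\zeta\le C$. The bound of Klein and Rio [14, Theorem 1.1] for the Laplace transform then gives $\mathbb Ee^{4\zeta}\le C$. $\square$

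For $B\subseteq\{1,\dots,N\}\times[0,1)$, let $\nu(B)=\#\{i:(i,U_i)\in B\}$ and $|B|=\mathbb E\nu(B)$.

**Fact 3.** *Let $B$ and $B'$ be disjoint. Let the events $E$ and $E'$ depend on the counts of finitely many subsets of $B$ and of $B'$, respectively. If both events are increasing in these counts, or both decreasing, then $\mathbb P(E\cap E')\le\mathbb P(E)\mathbb P(E')$.*

*Proof.* For fixed $i$, the indicators that $U_i$ lies in disjoint sets are negatively associated. This property passes to unions of independent families; see Joag-Dev and Proschan [10]. $\square$

### 2.2. Proof of Theorem 1.3

#### 2.2.1. Preliminary lemmas

Call a likelihood ratio test *regular* if $|\log f_a|\le D$ and $\lambda_a\ge1/D$. Write $z_a=\log f_a$ and $S_a=\log L_a-\ell_a$. Let $\mathbb Q_a=L_a\cdot\mathbb P$, with expectation $\mathbb E_a$, so that $\mathbb E_aS_a=0$.

For regular tests we have, pointwise,

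$$|z_a|\asymp|w_a|\asymp|f_a-1|,\qquad |z_a-z_b|\asymp|w_a-w_b|.$$

Moreover $\ell_a$ is the integral of $z_ae^{z_a}-e^{z_a}+1$ over $\mathbb N\times\mathcal X$. It follows that

$$\ell_a\asymp\lambda_a^2,\qquad |\ell_a-\ell_b|\le C(\lambda_a+\lambda_b)\,d(a,b). \tag{2.1}$$

Since $\int(f-1)^2dP=\operatorname{Var}_Pf\asymp\operatorname{Var}_P\log f$, we also have

$$\operatorname{Var}z_a(i,X_i)\asymp\lambda_a^2/n_a,\qquad i\le n_a. \tag{2.2}$$

This remains true under any law of $X_i$ whose density with respect to $P$ lies between two positive constants, because $\operatorname{Var}Y=\inf_x\mathbb E(Y-x)^2$.

**Lemma 2.1.** *A regular test satisfies $p_a\asymp\lambda_a^{-1}e^{-\ell_a}$.*

*Proof.* We have $p_a=e^{-\ell_a}\mathbb E_a(e^{-S_a};S_a\ge0)$. Under $\mathbb Q_a$, the standard deviation of $S_a$ is $\sigma\asymp\lambda_a$. Applying Fact 1 to successive unit intervals gives the upper bound.

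By the Berry–Esseen theorem, there is a constant $C_1$ such that $\mathbb Q_a(0\le S_a\le C_1)\ge1/\sigma$ whenever $\sigma\ge C_1$. If $\sigma<C_1$, then $\mathbb E_aS_a^2\ge c$ and $\mathbb E_aS_a^4\le C$. Hölder's inequality gives $\mathbb E_aS_a^+=\frac12\mathbb E_a|S_a|\ge c$. As $\mathbb E_a(S_a;S_a>x)\le\sigma^2/x$, we get $\mathbb Q_a(0\le S_a\le C)\ge c$. The lower bound follows in both cases. $\square$

The next lemma shows that a small family costs no more than one test. Splitting the sample in two allows us to keep the factor $\lambda_a^{-1}$.

**Lemma 2.2.** *For a finite family of regular tests such that $\{w_b\}$ is $D$-small, $\mathbb P(\bigcup_bA_b)\le C\max_bp_b$.*

*Proof.* Choose $a$ in the family with least $\ell_a$, and put $\varphi_b=z_b-z_a$. For $j=0,1$, define

$$\zeta_j=\max_b\sum_{i\equiv j\ (\mathrm{mod}\ 2)}\{\varphi_b(i,X_i)-\mathbb E_a\varphi_b(i,X_i)\}.$$

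By Jensen's inequality, $\mathbb E_a\log(L_b/L_a)\le0$. On $A_b$ we have $\log L_b\ge\ell_a$, and therefore

$$S_a\ge-\log(L_b/L_a)\ge-\zeta_0-\zeta_1.$$

The map $w\mapsto2\log(1+w)$ is increasing and Lipschitz on the range of the $w_b$. Hence $\{\varphi_b\}$ is $C$-small under $\mathbb Q_a$, and Fact 2 gives $\mathbb Q_a(\zeta_j\ge k/2)\le Ce^{-2k}$.

Condition on the observations of parity $j$, which determine $\zeta_j$. If $n_a\ge2$, the other observations contribute variance at least $c\lambda_a^2$ to $S_a$. By Fact 1, the conditional probability that $S_a$ lies in a given unit interval is at most $C/\lambda_a$. If $n_a=1$, this bound is trivial because $\lambda_a^2\le2$. Consequently

$$\begin{aligned}\mathbb P\Big(\bigcup_bA_b\Big)&\le p_a+e^{-\ell_a}\sum_{k\ge0}e^{k+1}\sum_{j=0}^1\mathbb Q_a(-k-1\le S_a<-k,\ \zeta_j\ge k/2)\\&\le p_a+C\lambda_a^{-1}e^{-\ell_a}.\end{aligned}$$

Lemma 2.1 completes the proof. $\square$

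**Lemma 2.3.** *Let $a$ and $b$ be regular. Then*

$$\mathbb P(A_a\cap A_b)\le C(p_ap_b)^{1/2}e^{-d(a,b)^2/2}. \tag{2.3}$$

*If $\langle|w_a|,|w_b|\rangle\le1$, then also*

$$\mathbb P(A_a\cap A_b)\le Cp_ap_b. \tag{2.4}$$

*Proof.* Let $d_i$ be the $L^2(P)$ norm of $(w_a-w_b)(i,\cdot)$. Then $\mathbb E(L_aL_b)^{1/2}=\prod_i(1-d_i^2/2)\le e^{-d(a,b)^2/2}$. Let $\mathbb M$ be the probability measure with density proportional to $(L_aL_b)^{1/2}$. We obtain

$$\mathbb P(A_a\cap A_b)\le e^{-d(a,b)^2/2}\,\mathbb E_{\mathbb M}\big((L_aL_b)^{-1/2};A_a\cap A_b\big). \tag{2.5}$$

Under $\mathbb M$ the $X_i$ are independent and (2.2) holds. By Fact 1, the last expectation is at most

$$e^{-(\ell_a+\ell_b)/2}\,\mathbb E_{\mathbb M}(e^{-S_a/2};S_a\ge0)\le C\lambda_a^{-1}e^{-(\ell_a+\ell_b)/2}.$$

The same bound holds with $\lambda_b$. Taking the geometric mean and using Lemma 2.1 proves (2.3).

For (2.4), note that

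$$\mathbb EL_aL_b=\prod_i\Big(1+\int(f_a-1)(f_b-1)(i,x)\,P(dx)\Big)\le C.$$

Let $\mathbb M'$ have density proportional to $L_aL_b$, and let $\Gamma$ be the covariance matrix of $(S_a,S_b)$ under $\mathbb M'$. By Fact 1,

$$\begin{aligned}\mathbb P(A_a\cap A_b)&\le Ce^{-\ell_a-\ell_b}\,\mathbb E_{\mathbb M'}(e^{-S_a-S_b};S_a\ge0,S_b\ge0)\\&\le Ce^{-\ell_a-\ell_b}\det(\mathrm{Id}+\Gamma)^{-1/2}.\end{aligned}$$

Under $\mathbb P$, the variable $Y=\sum_i(f_a(i,X_i)-1)$ is centered, and

$$\operatorname{Var}Y\le C\lambda_a^2,\qquad\operatorname{Cov}(S_a,Y)\ge c\lambda_a^2,\qquad|\operatorname{Cov}(S_b,Y)|\le C.$$

By the Cauchy–Schwarz inequality, $sS_a+s'S_b$ has standard deviation at least $c|s|\lambda_a-C|s'|$. The symmetric bound also holds, and variances of such sums under $\mathbb P$ and $\mathbb M'$ are comparable. Thus $\mathrm{Id}+\Gamma\ge c\operatorname{diag}(\lambda_a^2,\lambda_b^2)$, and Lemma 2.1 gives (2.4). $\square$

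**Lemma 2.4.** *Let $\mathcal B$ be a finite family of likelihood ratio tests, not necessarily regular, with a symmetric relation called "linked". Put $s=\sum_{a\in\mathcal B}p_a$. Suppose that*

- (a) *for each $a$ and $u\ge1$, at most $Du^D$ tests $b$ linked to $a$ satisfy $d(a,b)\le u$;*
- (b) *linked pairs satisfy $\mathbb P(A_a\cap A_b)\le D(p_ap_b)^{1/2}e^{-d(a,b)^2/4}$;*
- (c) *the sum of $\mathbb P(A_a\cap A_b)$ over unlinked pairs is at most $D(s+s^2)$.*

*Then $\mathbb P(\bigcup_{a\in\mathcal B}A_a)\ge c\min\{1,s\}$.*

*Proof.* By (a), (b) and $(p_ap_b)^{1/2}\le(p_a+p_b)/2$, linked pairs contribute at most $Cs$ to $\sum_{a,b}\mathbb P(A_a\cap A_b)$. By the Cauchy–Schwarz inequality, the union has probability at least $s^2/\sum_{a,b}\mathbb P(A_a\cap A_b)$. $\square$

For Theorems 1.1 and 3.1 we need a version of Lemma 2.2 in which the thresholds may vary more widely.

**Lemma 2.5.** *Consider finitely many likelihood ratio tests $b$ with densities proportional to $e^{\theta_bg_b}$, where $0<\theta_b\le D$ and $|g_b|\le D$. Suppose that, for some $n,h>0$ and $r\ge1$,*

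$$n_b\asymp n,\qquad|n_b-n|\le Dn/r,\qquad\operatorname{Var}_Pg_b\asymp\int g_b^2\,dP\asymp h,\qquad\lambda_b^2\asymp r.$$

*If $\{(r/h)^{1/2}g_b\}$ is $D$-small in $L^2(P)$, then $\mathbb P(\bigcup_bA_b)\le C\max_bp_b$.*

*Proof.* Let $\ell_b(\theta)$ be the value of $\ell_b$ when $\theta_b$ is replaced by $\theta\in(0,D]$. Its derivative is $n_b\theta$ times the variance of $g_b$ under the tilted law. Hence

$$\ell_b'(\theta)\asymp nh\theta,\qquad\theta_b\asymp(r/(nh))^{1/2}. \tag{2.6}$$

Choose $a$ with least $\ell_a$. Define $\tilde\theta_b\le\theta_b$ by $\ell_b(\tilde\theta_b)=\ell_a$, so that $\tilde\theta_b\asymp\theta_b$. Replacing $\theta_b$ by $\tilde\theta_b$ enlarges $A_b$. By Lemma 2.1, each enlarged event has probability $\asymp p_a$. It suffices to show that Lemma 2.2 applies to the new tests.

The function $z$ associated with a triple $(n',\theta,g)$ is

$$z=1_{\{i\le n'\}}\Big(\theta g-\log\int e^{\theta g}dP\Big).$$

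Let $\varepsilon\le C$, and consider triples of the above orders of magnitude in which

- $n'$ varies by at most $\varepsilon^2n/r$,
- $\theta$ varies by at most $\varepsilon(nh)^{-1/2}$,
- $g$ stays in a bracket of size $\varepsilon(h/r)^{1/2}$.

Then $\theta g$ stays in an $L^2(P)$ bracket of size $C\varepsilon n^{-1/2}$, and the logarithmic term varies by at most $C\varepsilon n^{-1/2}$. Each index $i$ between the extreme values of $n'$ contributes at most $Cr/n$ to the squared size of a bracket for $z$. Thus $z$, and hence $w$, stays in a bracket of size $C\varepsilon$.

Apply this first to the two triples $(n_a,\theta_a,g_a)$ and $(n_b,\theta_a,g_b)$. By (2.1), $|\ell_b(\theta_a)-\ell_a|\le C\sqrt r$, and (2.6) yields $|\tilde\theta_b-\theta_a|\le C(nh)^{-1/2}$. The new tests therefore have bounded diameter. They also split into at most $C\varepsilon^{-3}(D/\varepsilon)^D$ sets of the kind just considered. So they form a $C$-small family. $\square$

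#### 2.2.2. Proof of Theorem 1.3. First step

We prove the upper bound. Select a test $a$ with largest $p_a$, and remove all tests within distance $1$ of it. Repeat until none remains. The selected tests are at mutual distances greater than $1$.

If $b$ is removed with $a$, then $\langle|w_a|,|w_b|\rangle\ge\lambda_a^2-\lambda_a\ge1$. By (1.6) and Lemma 2.2, the tests removed with $a$ have a union of probability at most $Cp_a$. Summing gives the bound $C\Lambda_H(\mathcal A)$.

#### 2.2.3. Proof of Theorem 1.3. Second step

Let $\mathcal B\subseteq\mathcal A$ have mutual distances greater than $1$. Link $a$ and $b$ when $\langle|w_a|,|w_b|\rangle\ge1$. A bracket of size $1$ contains at most one $w_b$ with $b\in\mathcal B$, so (1.6) gives condition (a) of Lemma 2.4. Conditions (b) and (c) follow from Lemma 2.3. This proves the lower bound. $\square$

### 2.3. Proof of Theorem 1.1

#### 2.3.1. Preliminary lemmas

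For a test $a=(n,t,h,m)$ with arc $I$, put $\mu=nh$, $q=m/n$ and $R_a=\{1,\dots,n\}\times I$. We add subscripts when two tests are compared.

Tests with $r\le2$ have $p_a\ge c$. For large $\mu$ this follows from the Berry–Esseen theorem, since $|m-\mu|\le2\sqrt\mu+1$. For bounded $\mu$, use $p_a\ge(\mu/m)^m4^{-\mu}$, where the first factor is $1$ if $m=0$. Here $m$ is bounded, and $\mu/m\ge(1-2^{-1/2})^2$ because upper tests have $m\ge2$. If $\mathcal A$ contains such a test, (1.4) is immediate. From now on we assume $r>2$ for every test.

The event $A_a$ is that of the likelihood ratio test with density

$$f=\frac qh1_I+\frac{1-q}{1-h}1_{I^c}. \tag{2.7}$$

We have $\lambda_a^2=n(\sqrt q-\sqrt h)^2+n(\sqrt{1-q}-\sqrt{1-h})^2$. Since $h\le1/2$, the second term is at most six times the first. Hence $r_a/2\le\lambda_a^2\le7r_a$.

If $a$ and $b$ have the same type, then $w_aw_b\le0$ on $R_a\setminus R_b$. On that set $w_a^2=(r_a-1)/\mu_a$. Therefore

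$$d(a,b)^2\ge\frac{r_a}2\,\frac{|R_a\setminus R_b|}{\mu_a}. \tag{2.8}$$

Using distance on the circle, define

$$V(a,b)=\max\Big\{\frac{n_a}{n_b},\frac{n_b}{n_a},\frac{h_a}{h_b},\frac{h_b}{h_a},\frac{\operatorname{dist}(t_a,t_b)}{h_a\wedge h_b}\Big\}. \tag{2.9}$$

When the arcs meet, the last entry may be omitted. As $|R_a\cap R_b|\le(n_a\wedge n_b)(h_a\wedge h_b)$, this gives

$$|R_a\cap R_b|\le(\mu_a\vee\mu_b)/V(a,b). \tag{2.10}$$

We link $a$ and $b$ when

$$V(a,b)\le C_0(r_ar_b)^{16}, \tag{2.11}$$

where $C_0$ is a sufficiently large absolute constant.

**Lemma 2.6.** *Let $\mathcal B$ consist of tests of one type, at most one from each cell. For $a\in\mathcal B$ and $\rho,v\ge1$,*

$$\#\{b\in\mathcal B:r_b\le\rho,\ V(a,b)\le v\}\le C\rho^3v^{3/2}. \tag{2.12}$$

*Moreover, condition (a) of Lemma 2.4 holds with an absolute constant.*

*Proof.* In (2.12), each of $n_b^*$ and $h_b^*$ has at most $C\log(2v)$ possible values. Given these and $r_b^*$, the last three entries of (1.2) have at most $r_b^*$, $r_b^*$ and $Cr_b^*v$ values. Summing over dyadic $r_b^*\le\rho$ proves (2.12).

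Now let $b$ be linked to $a$, with $d(a,b)\le u$. Then $|\lambda_a-\lambda_b|\le u$. Fix a small absolute constant $\eta$.

If $u^2\ge\eta r_a$, then $r_a,r_b\le Cu^2$. So (2.11) and (2.12) bound the number of such $b$ by $Cu^{102}$.

If $\delta:=u^2/r_a<\eta$, then $r_b\asymp r_a$. Apply (2.8) in both directions, and use

$$\frac{|R_a\cap R_b|}{\mu_a}=\frac{n_a\wedge n_b}{n_a}\cdot\frac{|I_a\cap I_b|}{h_a}.$$

We obtain $|n_a-n_b|\le C\delta n_a$ and $|I_a\triangle I_b|\le C\delta h_a$. For small $\eta$ the arcs overlap, and their corresponding endpoints differ by at most $C\delta h_a$. The first three entries of (1.2) then have boundedly many values, and each of the others has at most $Cu^2$. This leaves at most $Cu^6$ tests. $\square$

Call a test *central* if $h/2\le q\le3h/2$, and *extreme* otherwise. Central tests are regular, since $1/2\le f\le3/2$. Extreme tests need separate arguments. They satisfy

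$$r\asymp m\quad\text{(upper tests)},\qquad r\asymp\mu\quad\text{(lower tests)}. \tag{2.13}$$

For an extreme test, the probabilities $\mathbb P(\nu(R_a)=k)$ decrease by a factor of at most $2/3$ at each step from $k=m$ into the tail. Together with Stirling's formula, this gives

$$p_a\asymp\mathbb P(\nu(R_a)=m)\asymp\frac{e^{-\ell_a}}{1+s_a},\qquad s_a^2=nq(1-q). \tag{2.14}$$

**Lemma 2.7.** *Any two extreme tests satisfy condition (b) of Lemma 2.4 with an absolute constant.*

*Proof.* We may assume $\mathbb P(A_a\cap A_b)>0$. Then $\mathbb M$ is defined as in Lemma 2.3, and (2.5) remains valid. By (2.7), on $A_a\cap A_b$,

$$(L_aL_b)^{-1/2}\le e^{-(\ell_a+\ell_b)/2}(2/3)^{|\nu(R_a)-m_a|/2}.$$

This includes $m_a\in\{0,n_a\}$, where $A_a=\{\nu(R_a)=m_a\}$. By Fact 1, the last factor has $\mathbb M$-expectation at most $C/(1+\sigma)$, where $\sigma^2=\operatorname{Var}_{\mathbb M}\nu(R_a)$.

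Fix $i\le n_a$. The function $(f_af_b)^{1/4}(i,\cdot)$ lies between $\sqrt{f_a}(i,\cdot)$ and $\sqrt{f_b}(i,\cdot)$. After normalization in $L^2(P)$, it is therefore within $2d_i$ of $\sqrt{f_a}(i,\cdot)$. Put $q_i=\mathbb M(U_i\in I_a)$. Restricting to $I_a$ and to its complement gives

$$|\sqrt{q_i}-\sqrt{q_a}|\le2d_i,\qquad|\sqrt{1-q_i}-\sqrt{1-q_a}|\le2d_i.$$

So $\sqrt{q_i(1-q_i)}$ is within $4d_i$ of $\sqrt{q_a(1-q_a)}$, and $|\sigma-s_a|\le4d(a,b)$. Hence

$$\frac1{1+\sigma}\le\frac{1+4d(a,b)}{1+s_a}.$$

Insert this in (2.5), and take the geometric mean with the bound obtained by exchanging $a$ and $b$. The result follows from (2.14) and $(1+4d)e^{-d^2/2}\le Ce^{-d^2/4}$. $\square$

A *rectangle* is a set $\{1,\dots,n\}\times I$, where $I$ is an arc.

**Lemma 2.8.** *Let $R$ be a rectangle, $B\subseteq R$ a measurable set, and $m\ge0$ an integer.*

(i) *If $m|R\setminus B|\le|R|/2$, then $\mathbb P(\nu(R)\ge m)\le2\mathbb P(\nu(B)\ge m)$.*

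(ii) *If the arc of $R$ has length at most $1/2$ and $|R\setminus B|\le1/4$, then $\mathbb P(\nu(B)\le m)\le2\mathbb P(\nu(R)\le m)$.*

*Proof.* (i) Given $\nu(R)\ge m$, choose $m$ of the points $(i,U_i)\in R$ at random. By exchangeability, each is uniform on $R$. So all lie in $B$ with probability at least $1/2$.

(ii) Condition on the set of indices $i$ with $(i,U_i)\in B$. For every other index, the probability of falling in $R\setminus B$ is at most doubled. Thus $\nu(R\setminus B)=0$ with conditional probability at least $1/2$. $\square$

Unlinked extreme upper tests need not satisfy (2.4). The next lemma bounds the excess.

**Lemma 2.9.** *Let $a$ and $b$ be extreme upper tests with $\mu_b\le\mu_a$. Then*

$$\mathbb P(A_a\cap A_b)\le12p_ap_b+Cp_a(r_ar_b)^4V(a,b)^{-2}.$$

*Proof.* Write $m=m_a$, $k=m_b$, $Y=\nu(R_a\cap R_b)$ and $\delta=|R_a\cap R_b|/\mu_a$. By (2.10), $\delta\le1/V(a,b)$.

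On $A_b$, the integer $j=Y\wedge k$ satisfies $\nu(R_b\setminus R_a)\ge k-j$. Fact 3 therefore gives

$$\mathbb P(A_a\cap A_b)\le\sum_{j=0}^k\mathbb P(A_a,\,Y\ge j)\,\mathbb P(\nu(R_b)\ge k-j). \tag{2.15}$$

Given $\nu(R_a)=l$, the indices of the points in $R_a$ form a uniform $l$-subset of $\{1,\dots,n_a\}$. Their positions are independent and uniform on $I_a$. Hence

$$\mathbb P(Y\ge j\mid\nu(R_a)=l)\le\binom lj\delta^j\le\Big(1+\frac1{4m}\Big)^l(4m\delta)^j.$$

Also $\mathbb P(\nu(R_a)=m+i)\le(2/3)^ip_a$. Summing over $i\ge0$ gives

$$\mathbb P(A_a,\,Y\ge j)\le6p_a(4m\delta)^j.$$

For $1\le l\le k$, the inequality $l(n_b-l+1)\ge n_b$ shows that

$$\frac{\mathbb P(\nu(R_b)=l-1)}{\mathbb P(\nu(R_b)=l)}=\frac{l(1-h_b)}{(n_b-l+1)h_b}\le\frac{k^2}{\mu_b}.$$

Since $k^2/\mu_b\ge1$, it follows that $\mathbb P(\nu(R_b)\ge k-j)\le(2k^2/\mu_b)^jp_b$.

Put $x=16mk^2\delta$, and distinguish three cases.

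- If $\mu_b\ge x$, these estimates bound (2.15) by $12p_ap_b$.
- If $\mu_b<x\le1$, use instead $\mathbb P(\nu(R_b)\ge k-j)\le\mu_b^{k-j}\le x^{k-j}$. Then (2.15) is at most $12p_ax^k\le12p_ax^2$, because $k\ge2$.
- If $x>1$, then $\mathbb P(A_a\cap A_b)\le p_a\le p_ax^2$.

By (2.13), $x^2\le C(r_ar_b)^4V(a,b)^{-2}$. $\square$

#### 2.3.2. Proof of Theorem 1.1 (i). First step

For the upper bound it suffices to prove, for every cell $\mathcal C$ meeting $\mathcal A$, that

$$\mathbb P\Big(\bigcup_{b\in\mathcal A\cap\mathcal C}A_b\Big)\le C\max_{b\in\mathcal A\cap\mathcal C}p_b. \tag{2.16}$$

For the central tests, apply Lemma 2.5 with $g_b=\pm1_{I_b}$, according to type. Each endpoint of $I_b$ ranges over an arc of length at most $Ch/r$. Cutting these two ranges into $\lceil C\varepsilon^{-2}\rceil$ equal parts provides the required brackets.

Divide the extreme tests into boundedly many groups, within which $n$ varies by at most $\eta n^*/r^*$, and $t$ and $h$ vary by at most $\eta h^*/r^*$. Here $\eta$ is a small absolute constant. Let $R^+$ be the smallest rectangle containing the rectangles of a group, and let $R^-$ be their intersection. For each $a$ in the group,

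$$|R^+\setminus R^-|\le C\eta\mu_a/r_a.$$

For upper tests, choose $a$ with least $m_a$. The union over the group lies in $\{\nu(R^+)\ge m_a\}$. By (2.13) and Lemma 2.8(i), this event has probability at most $2p_a$.

For lower tests, choose $a$ with largest $m_a$. The union lies in $\{\nu(R^-)\le m_a\}$. By (2.13) and Lemma 2.8(ii), this event also has probability at most $2p_a$. This proves (2.16).

#### 2.3.3. Proof of Theorem 1.1 (i). Second step

Choose a test of largest probability from each cell meeting $\mathcal A$. Sort these tests into four classes, upper or lower and central or extreme. One class $\mathcal B$ has $s=\sum_{a\in\mathcal B}p_a\ge\Lambda(\mathcal A)/4$.

We apply Lemma 2.4 to $\mathcal B$. Condition (a) is Lemma 2.6, and (b) follows from Lemma 2.3 or Lemma 2.7. It remains to check (c).

*Central tests.* From (2.7),

$$|w_a|\le C\lambda_a\mu_a^{-1/2}1_{\{i\le n_a\}}(1_{I_a}+h_a).$$

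Consequently

$$\langle|w_a|,|w_b|\rangle\le C\lambda_a\lambda_b\Big(\frac{n_a\wedge n_b}{n_a\vee n_b}\Big)^{1/2}\frac{|I_a\cap I_b|+h_ah_b}{(h_ah_b)^{1/2}}\le\frac{C\lambda_a\lambda_b}{V(a,b)^{1/2}}. \tag{2.17}$$

If one of the first four entries attains the maximum in (2.9), the last inequality follows from $|I_a\cap I_b|+h_ah_b\le2(h_a\wedge h_b)$. Otherwise the arcs are disjoint and $h_ah_b\le1/V(a,b)$.

For large $C_0$, the right side of (2.17) is at most $1$ for unlinked pairs. So (2.4) gives (c).

*Extreme lower tests.* For large $C_0$, (2.10) and (2.13) show that unlinked pairs have $|R_a\cap R_b|\le1/4$. By Fact 3 and Lemma 2.8(ii),

$$\mathbb P(A_a\cap A_b)\le p_a\,\mathbb P(\nu(R_b\setminus R_a)\le m_b)\le2p_ap_b.$$

*Extreme upper tests.* Fix $a$. Group the tests $b$ not linked to $a$ by the dyadic values $\rho=r_b^*$ and $v=V(a,b)^*$. By (2.11) and (2.12),

$$\sum_b\frac{(r_ar_b)^4}{V(a,b)^2}\le C\sum_\rho\ \sum_{v\ge(r_a\rho)^{16}}(r_a\rho)^4\rho^3v^{-1/2}\le C\sum_\rho\rho^{-1}\le C,$$

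where $\rho$ and $v$ run over powers of $2$ not smaller than $1$. Order each unlinked pair so that $\mu_b\le\mu_a$. Lemma 2.9 now gives (c).

This completes the proof of (1.4). $\square$

#### 2.3.4. Proof of Theorem 1.1 (ii)

The event in question is $\bigcap_k\bigcup_{a\in\mathcal A_k}A_a$. Since $n^*$ is constant on cells, the numbers $\Lambda(\mathcal A_k)$ are tails of one series. If one of them is finite, they tend to $0$, and (1.4) gives probability $0$.

Otherwise (1.4) gives probability at least $1/C$. The event is invariant under finite permutations of the $U_i$, so its probability is $1$ by the Hewitt–Savage law. $\square$

### 2.4. Proof of Theorem 1.2

By (H1) and (H2), each of $n$, $h_n$ and $y_n^2$ varies by a factor $1+O(y_{n_k}^{-2})$ over $n_k\le n\le n_{k+1}$.

Drop the index $n$, and put $\varepsilon=y\{nh(1-h)\}^{-1/2}\le1/2$. The event $\{\pm Z_n(t)\ge y\}$ is that of the regular likelihood ratio test (2.7) with $q=h\pm\varepsilon h(1-h)$. This test has $\lambda\asymp y$. By Taylor's formula,

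$$\ell=y^2\int_0^1\frac{(1-s)\,ds}{(1\pm s\varepsilon(1-h))(1\mp s\varepsilon h)}.$$

The integral is Lipschitz in $(\varepsilon,h)\in[0,1/2]^2$ and equals $1/2$ at $\varepsilon=0$. Thus $\ell$ varies by $O(1)$ over a block, and Lemma 2.1 gives $\pi_n\asymp\pi_{n_k}$ there. If $y_n^6=O(nh_n)$, then $\ell=y^2/2+O(1)$, which proves the last assertion of the theorem.

For large $n$, rounding $nq$ turns the same event, up to a null set, into a test with $r\asymp y_n^2$. Group these tests by the block containing $n$ and by the grid interval of length $h_{n_k}/y_{n_k}^2$ containing $t$.

Within a group, $n$ varies by $O(n/r)$, and $h$ and $t$ vary by $O(h/r)$. So a group meets boundedly many cells. Conversely, blocks and grid intervals have lengths $\asymp n/r$ and $\asymp h/r$, so a cell meets boundedly many groups. The series (1.3) and (1.5) therefore converge together, and Theorem 1.1(ii) applies. $\square$

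## 3. APPLICATIONS

We first treat equidistant points, then exceptional points of a fixed set, and finally kernel density estimators.

**Corollary 3.1.** *Let $0<\beta,\gamma<1$. For large $n$, let $h_n=n^{-\beta}$, $N_n=\lfloor n^\gamma\rfloor$ and $T_n=\{i/(2N_n):1\le i\le N_n\}$. With probability $1$,*

$$\limsup_{n\to\infty}\frac{\max_{t\in T_n}Z_n(t)^2-2\min(2\gamma,\beta)\log n}{\log\log n}=\begin{cases}1&\text{if }2\gamma\le\beta,\\5&\text{if }2\gamma>\beta.\end{cases}$$

In particular, for $\gamma<\beta$, the upper limit of $\max_{T_n}Z_n^2/(2\log N_n)$ is $\min(2,\beta/\gamma)>1$. This justifies Remark 1.2.

*Proof.* Take $y_n^2=2\min(2\gamma,\beta)\log n+\tau\log\log n$, with $\tau\in\mathbb R$. Write $y,h,N$ for the values at $n_k$, and put $\delta=h/y^2$. Over the $k$th block, $N_n$ takes $Q\asymp N/y^2$ consecutive integer values. We claim that

$$M_k(\delta)\asymp\min(QN,1/\delta). \tag{3.1}$$

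The upper bound is clear. For the lower bound, fix two of these values $j,j'$, with greatest common divisor $g$. The integer $ij'-i'j$ is a multiple of $g$. Each multiple arises from at most $g$ pairs $(i,i')$ with $1\le i\le j$. Hence at most $4\delta jj'+g$ pairs satisfy $|i/(2j)-i'/(2j')|\le\delta$.

Distinct values $j,j'$ have $g\le Q$. Since $y^2\asymp\log N$,

$$\sum_{j,j'}\gcd(j,j')\le CQN+\sum_{g\le Q}g(2Q/g)^2\le CQN.$$

There are $\asymp QN$ points $i/(2j)$, counted with multiplicity. At most $C(\delta Q^2N^2+QN)$ ordered pairs of them share a grid interval. The Cauchy–Schwarz inequality now gives (3.1).

Blocks have length $\asymp n/\log n$. The series (1.5) therefore behaves like

$$\sum_nn^{-1}(\log n)^{-(1+\tau)/2}\quad\text{if }2\gamma\le\beta,\qquad\sum_nn^{-1}(\log n)^{(3-\tau)/2}\quad\text{if }2\gamma>\beta.$$

These diverge exactly for $\tau\le1$ and $\tau\le5$, respectively. Apply Theorem 1.2 with both signs. $\square$

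Next let $0<h_n\le1/2$ and integers $m_n>nh_n$ with $2\le m_n\le n$ be given for $n\ge2$, with no regularity assumed. Call $t$ *fast* if $\nu_n((t,t+h_n))\ge m_n$ for infinitely many $n$. Call a subset $F$ of the circle *thin* if

$$\Lambda\big(\{(n,t,h_n,m_n):n\ge2,\ t\in F\}\big)<\infty.$$

**Corollary 3.2.** *Let $E$ be a nonempty compact subset of the circle. If $E$ is a countable union of thin sets, then almost surely it contains no fast point. Otherwise it almost surely contains one.*

*Proof.* The first assertion follows from Theorem 1.1(ii). For the second we use the category argument of Khoshnevisan, Peres and Xiao [12]; compare [11, Theorem 2.5].

Remove from $E$ every rational open arc $O$ for which $E\cap O$ is a countable union of thin sets. The remainder $E'$ is compact and nonempty. If a rational open arc $O$ meets $E'$, then $E'\cap O$ is not thin, since otherwise $O$ would have been removed.

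Each sample size contributes only finitely many cells. By Theorem 1.1(ii), almost surely each of the open sets

$$\bigcup_{n\ge k}\{t:\nu_n((t,t+h_n))\ge m_n\},\qquad k\ge2,$$

meets every such $E'\cap O$. By Baire's theorem, these sets have a common point in $E'$. $\square$

Finally, let $X_1,X_2,\dots$ be independent real variables with a common density. Suppose that this density lies between two positive constants on a neighbourhood of a compact interval $J$. Let $K$ be Lipschitz on $\mathbb R$, with compact support and $\int K=1$. Set

$$\hat f_n(x)=\frac1{nh_n}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big),\qquad Z_n^K(x)=\frac{\hat f_n(x)-\mathbb E\hat f_n(x)}{(\operatorname{Var}\hat f_n(x))^{1/2}}.$$

For strong laws of the fully observed estimator, see Stute [21], Hall [9] and [5]. With a Lipschitz kernel, the spatial resolution becomes $h_n/y_n$.

**Theorem 3.1.** *In this setting, assume (H1), (H2), $h_n\to0$ and $y_n^6=O(nh_n)$. Fix a sign, and let $T_n\subseteq J$ be arbitrary deterministic sets, at most countable. Then*

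$$\mathbb P\big(\pm Z_n^K(x)\ge y_n\text{ for some }x\in T_n,\text{ for infinitely many }n\big)$$

*is $0$ or $1$ according as*

$$\sum_kM_k\big(h_{n_k}/y_{n_k}\big)\,y_{n_k}^{-1}\exp(-y_{n_k}^2/2) \tag{3.2}$$

*converges or diverges.*

*Proof.* Constants may now depend on $K$, $J$, the density bounds and $\sup_ny_n^6/(nh_n)$. We consider only large $n$.

Let $g=\pm K((x-\cdot)/h)$, so that $\operatorname{Var}_Pg\asymp\int g^2dP\asymp h$. Tilting by $e^{\theta g}$ multiplies this variance by $1+O(\theta)$. Hence $\{\pm Z_n^K(x)\ge y\}$ is the event of a regular likelihood ratio test with

$$\theta\asymp y(nh)^{-1/2},\qquad\ell=\tfrac12y^2(1+O(\theta))=\tfrac12y^2+O(1),\qquad\lambda\asymp y.$$

By Lemma 2.1, its probability is $\asymp y^{-1}e^{-y^2/2}$.

*Convergent case.* Group the tests by blocks and by grid intervals of length $h_{n_k}/y_{n_k}$. Within a group, $x$ varies by $O(h/y)$ and the bandwidth by $O(h/y^2)$. The functions $g$ vanish outside a common interval of length $Ch$, and are $C/h$-Lipschitz in these two parameters. Lemma 2.5 applies with $r=y^2$. If (3.2) converges, the Borel–Cantelli lemma gives probability $0$.

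*Divergent case.* Choose one test from each nonempty group, and set $r_a=y_{n_a}^2$. Define $V$ and linking by (2.9) and (2.11), with $|x_a-x_b|$ as the distance.

The conditions $r_b\le\rho$ and $V(a,b)\le v$ allow at most $C\rho\log(2v)$ blocks, and at most $Cv\sqrt\rho$ grid intervals in each. So (2.12) holds. Also $|w_a|\le C\theta_a1_{\{i\le n_a\}}(1_{I_a}+h_a)$, where $I_a$ is an interval of length $Ch_a$ centered at $x_a$. So (2.17) holds, with the same proof up to constants. Lemma 2.3 now gives conditions (b) and (c) of Lemma 2.4.

As in Lemma 2.6, condition (a) needs checking only when $d(a,b)\le u$ and $u^2<\eta r_a$. Write $n,h,y$ for the parameters of $a$. We have $\lambda_b\asymp y$. The indices between $n$ and $n_b$ contribute at least $cy^2|n-n_b|/(n\vee n_b)$ to $d(a,b)^2$. With (H1), this gives

$$|n_b/n-1|+|h_b/h-1|\le Cu^2/y^2. \tag{3.3}$$

Thus $b$ lies in one of at most $Cu^2$ blocks.

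The indices common to both samples give $n\operatorname{Var}_P(\theta_ag_a-\theta_bg_b)\le Cu^2$. This function vanishes outside a set of probability $O(h)$. Its variance is therefore comparable to its squared norm in $L^2(dx)$. By (3.3), replacing $h_b$ by $h$ changes $\sqrt n\,\theta_bg_b$ by at most $Cu^2/y\le Cu$ in that norm. With $s=(x_b-x_a)/h$, we obtain

$$y^2\inf_{\xi\in\mathbb R}\|K-\xi K(\cdot+s)\|_2^2\le Cu^2.$$

The infimum equals $\|K\|_2^2(1-\chi(s)^2)$, where $\chi$ is the normalized autocorrelation of $K$. By Plancherel's theorem, $\chi$ is the characteristic function of an absolutely continuous law. Hence $1-\chi(s)^2\ge c\min(1,s^2)$. For small $\eta$, it follows that $|s|\le Cu/y$.

This leaves at most $Cu$ grid intervals per block, and $Cu^3$ tests in all. So condition (a) holds. If (3.2) diverges, Lemma 2.4 bounds the probability of every tail union below by a fixed positive constant. The Hewitt–Savage law completes the proof. $\square$
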